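# Optimal Expected Download of 1-Private Byzantine-Resistant PIR for Files of $l(k-2b-1)$ Symbols, and a Lower Bound under Collusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-round, zero-error Private Information Retrieval (PIR) of one of $m$ files replicated on $k$ servers. Any $t$ servers may collude, $b\ge1$ may lie, and $n=k-2b>t$. The length of an answer may depend on the query, but not on the data. Kruglik, Dau, Kiah and Wang retrieve files of $l(n-t)$ symbols with download $kl$. For $t=1$ and fields of size at least $k$, we find the minimum expected download for every $l$ and $m$, over all linear and nonlinear schemes. It equals $kl-k^{1-m}F_m(l)$, where $F_m$ solves a face-isoperimetric problem in the grid $[n]^m$. For $l\le n^m$, $F_m(l)$ is within a factor $k$ of $l^{\log k/\log n}$. For $t\ge2$ we prove a converse only: for fixed $k,b,t$, at most $O(l^\gamma(t/k)^m)$ symbols can be saved, where $\gamma=\log(k/t)/\log(n/t)$. Hence, for every $t$, closing any fixed fraction of the gap between the asymptotic and the exact capacity requires files of $\Omega((n/t)^m)$ symbols.

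## I. Introduction

PIR lets a user read one of $m$ files stored on $k$ servers so that no $t$ servers learn which file was read [1]. For long files the main cost is the download, and schemes are compared by their rate $L/D$, where $L$ is the file size and $D$ is the expected download. A scheme is $b$-Byzantine-resistant if it returns the right file whenever at most $b$ answers are wrong.

Throughout, $b\ge1$, $n=k-2b$ and $1\le t<n$. Building on Sun and Jafar [2], Banawan and Ulukus [3] showed that the capacity and its limit for $m\to\infty$ are

$$C_m=\frac nk\cdot\frac{1-t/n}{1-(t/n)^m},\qquad C=\frac{n-t}{k}.$$

Their scheme uses files of $n^m$ symbols. Kruglik, Dau, Kiah and Wang [4] (see also [5]) attain the rate $C$ with only $n-t$ symbols over a field of size $q\ge k$. They prove this size minimal for a class of balanced schemes, and they leave a finite number of files as an open problem.

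Run $l$ times, the scheme of [4] retrieves $L=l(n-t)$ symbols with download $kl$. For any scheme with this file size, we call

$$S=kl-D$$

its *saving*. The capacity formula gives $S\le kl(t/n)^m$. We ask how much of this saving is available at a given file size.

Related questions have mostly been studied for $b=0$. For $t=1$, Tian, Sun and Chen [6] obtain the entire saving already at $l=1$, by letting answer lengths depend on the query. The optimal worst-case download for $t=1$ was found in [7]. For colluding servers, the file size needed for exact capacity is bounded in [8] for linear fixed-length schemes and in [9] for uniformly decomposable schemes. The effect of rounding the download to an integer is discussed in [10]. For $b\ge1$, the recent scheme of Sun and Zhang [11] attains $C_m$ with $n(n/\gcd(n,t))^{m-1}$ symbols over a large field. We know of no earlier work on the expected download between the short files of [4] and the exponentially long files of [3], [11].

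We prove the following results for one-round, zero-error schemes whose answer lengths are determined by the queries. Neither linearity nor balance is assumed. Put

$$\gamma=\frac{\log(k/t)}{\log(n/t)}>1 .$$

- For $t=1$ and prime powers $q\ge k$, the largest saving is exactly $k^{1-m}F_m(l)$ for all $l$ and $m$ (Theorems 1 and 2). Here $F_m(l)$ is a weighted count of faces in an explicit subset of $[n]^m$. For $l\le n^m$ it satisfies $l^\gamma/k<F_m(l)\le l^\gamma$.
- For $t\ge2$, the saving is at most $Kl^\gamma(t/k)^m$, where $K$ depends only on $k,b,t$ (Theorem 3). We do not claim that this bound is tight.
- For every $t$, closing a fixed fraction of the gap between $C$ and $C_m$ requires $L=\Omega((n/t)^m)$ (Corollary 4). By [11], this order is optimal over large fields when $t$ divides $n$.

Thus for files of bounded size the saving is $O((t/k)^m)$, which is exponentially smaller than the capacity formula allows.

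Our scheme combines the queries of [6] with the MDS-coded side information of [2], [3], placed on a subset of a grid. The best subset comes from the face-isoperimetric theorems of Bollobás and Radcliffe [12] and Bollobás and Leader [13]. Our converses use the cut-set argument of [3] and condition on one file at a time, as in [2]. The new step is to apply a nonlinear function to the entropies before averaging over the queries. This keeps the information that every answer has an integer length.

## II. Preliminaries

### A. Notations

We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. Entropies are in base $q$. A set function $g$ is *supermodular* if its marginals $g(A\cup\{j\})-g(A)$, $j\notin A$, do not decrease as $A$ grows. An $[k,n]$ Reed–Solomon (RS) code corrects $b$ errors, since $k-n=2b$.

### B. $k$-Server PIR Schemes

Each server stores files $f^{(1)},\dots,f^{(m)}\in\Sigma^L$, where $|\Sigma|=q\ge2$. To retrieve file $\iota$, the user draws queries $Q=(Q_1,\dots,Q_k)$ from a finitely supported distribution $P_\iota$, independently of the files. Server $j$ returns $\mathbf a_j\in\Sigma^{\lambda_j(Q_j)}$, an arbitrary function of $Q_j$ and the files. The length $\lambda_j(Q_j)$ may be zero.

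**Definition 1.** The scheme is *$t$-private and $b$-Byzantine-resistant* if it has the following properties.

1. (*Privacy*) For each set $T$ of $t$ servers, $Q_T$ has the same distribution under every $P_\iota$.
2. (*Correctness*) The user always recovers $f^{(\iota)}$, even if up to $b$ answers are replaced by arbitrary strings of the same lengths.

The download is $D=\sum_j\mathbb E\,\lambda_j(Q_j)$. By privacy, it does not depend on $\iota$.

### C. Faces of the Grid

To each $x\in[k]^m$ we attach a face of the grid $[n]^m$:

$$\operatorname{face}(x)=\{y\in[n]^m:\ y_i=x_i\text{ whenever }x_i\le n\}.$$

For $Y\subseteq[n]^m$, let

$$X(Y)=\{x\in[k]^m:\operatorname{face}(x)\subseteq Y\},\qquad w(Y)=|X(Y)|.$$

So $w(Y)$ counts the faces contained in $Y$, and a face of dimension $\mu$ has weight $(2b)^\mu$. If $Y^1,\dots,Y^n\subseteq[n]^{m-1}$ are the sections of $Y$ along one coordinate, then

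$$w(Y)=\sum_{h=1}^n w(Y^h)+2b\,w\Big(\bigcap_hY^h\Big).\tag{1}$$

**Definition 2.** For $0\le l\le n^m$, let $F_m(l)=\max\{w(Y):|Y|=l\}$. Extend $F_m$ to all integers, including negative ones, by

$$F_m(l+n^m)=F_m(l)+k^m.\tag{2}$$

This is consistent because $F_m(0)=0$ and $F_m(n^m)=k^m$. The function $F_m$ is increasing, and $F_0(l)=l$.

Order $[n]^m$ by increasing $\operatorname{key}(z)=\sum_i2^{mz_i+i}$. The next lemma is the form of the face-isoperimetric theorem [12], [13] that we need. We include a proof by compression.

**Lemma 1.** *The last $l$ points in this order form a set with $w=F_m(l)$. In particular, optimal sets can be chosen nested.*

*Proof.* Let $Z$ be the complement of $Y$. For $J\subseteq[m]$, let $\pi_J$ set the coordinates in $J$ to $1$. The number of $x$ whose face meets $Z$ is

$$\bar w(Z)=k^m-w(Y)=\sum_{J\subseteq[m]}(2b)^{|J|}|\pi_JZ|.$$

We show by induction on $m$ that initial segments minimize $\bar w$. For $m\le1$, $\bar w(Z)$ depends only on $|Z|$. Let $m\ge2$, and among the minimizers of a given size choose $Z$ with the least total key.

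Along any coordinate, $\bar w(Z)=\sum_h\bar w(Z^h)+2b\,\bar w(\bigcup_hZ^h)$, and the order induced on a section is the order of $[n]^{m-1}$. Replace each section by the initial segment of the same size. The new union is the longest of these segments, so by induction and monotonicity $\bar w$ does not increase. By the choice of $Z$, nothing changes. Hence:

$(*)$ If $z\in Z$, $z'$ precedes $z$, and they agree in some coordinate, then $z'\in Z$.

In particular, $Z$ is closed under decreasing a coordinate.

Suppose that some $z'\notin Z$ precedes some $z\in Z$. By $(*)$ they differ in every coordinate. Let $p$ maximize $mz_p+p$, and put $s=z_p$. Then $ms+p$ exceeds every exponent in $\operatorname{key}(z')$. So $z'_p<s$, and $z'_i\le s$ for all $i$.

Let $U$ consist of the $s-1$ points obtained from $z'$ by setting coordinate $p$ to $1,\dots,s-1$. Each of them precedes every point whose $p$th coordinate is $s$. For $u\in U$ and $i\ne p$, the point $\pi_{\{i\}}u$ precedes $\pi_{\{i\}}z\in Z$ and agrees with it in coordinate $i$. Therefore

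$$\pi_{\{i\}}u\in Z\qquad(u\in U,\ i\ne p).\tag{3}$$

If $U$ meets $Z$, replace $z$ by $z'$. For $J\ne\emptyset$, the point $\pi_Jz'$ already lies in $\pi_J(Z\setminus\{z\})$. For $J=\{p\}$ this holds because $U$ meets $Z$, and for other $J$ it follows from (3). So $\bar w$ does not increase.

If $U$ misses $Z$, fix $i\ne p$ and let $R$ be the set of points of $Z$ that agree with $z$ outside coordinate $i$. By $(*)$, none of them has $i$th coordinate $z'_i$. As $Z$ is closed downwards, $|R|\le z'_i-1\le s-1$. Replace $R$ by $|R|$ points of $U$. By (3), $|\pi_{\{i\}}Z|$ drops by one, $|\pi_{\{p\}}Z|$ grows by at most one, and no other projection grows. Again $\bar w$ does not increase.

In both cases the total key decreases, a contradiction. ∎

**Lemma 2.** *(a) For $m\ge1$ and all integers $x_1\ge\dots\ge x_n$,*

$$\sum_{j=1}^nF_{m-1}(x_j)+2b\,F_{m-1}(x_n)\le F_m(x_1+\dots+x_n).$$

*(b) Let $\gamma=\log k/\log n$. For $1\le l\le n^m$ we have $l^\gamma/k<F_m(l)\le l^\gamma$, with equality on the right when $l$ is a power of $n$.*

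*Proof.* (a) We first show that $F_m(l)+F_m(l')\le F_m(l+l')$. By (2), assume $0\le l\le l'\le n^m$, and induct on $l$. Equality holds if $l=0$ or $l'=n^m$. Otherwise take optimal sets $Y,Y'$ of these sizes. Permuting the symbols in each coordinate of $Y$ preserves $w(Y)$, so we may assume $Y\not\subseteq Y'$. The definition of $X$ gives

$$w(Y)+w(Y')\le w(Y\cap Y')+w(Y\cup Y').$$

Since $|Y\cap Y'|<l$, the induction hypothesis applies.

Next, $F_{m-1}(l)\le F_m(l)$ for $l\ge0$. For $l\le n^{m-1}$ this is (1) with one nonempty section. Larger $l$ follow from (2) and superadditivity.

Adding $n^{m-1}$ to every $x_j$ adds $k^m$ to both sides of (a), so assume $0\le x_n<n^{m-1}$. Put $x'_j=\min(x_j,n^{m-1})$. Using nested optimal sets of sizes $x'_j$ as the sections in (1) proves (a) for $x'$. By (2),

$$F_{m-1}(x_j)-F_{m-1}(x'_j)=F_{m-1}(x_j-x'_j)\le F_m(x_j-x'_j).$$

Adding these inequalities and using superadditivity proves (a) for $x$.

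(b) We show $w(Y)\le|Y|^\gamma$ by induction on $m$, the case $m=0$ being clear. If the sections have sizes $x_1\ge\dots\ge x_n$, then (1) gives

$$w(Y)\le\sum_jx_j^\gamma+2b\,x_n^\gamma=\|\mathbf x\|_\gamma^\gamma,\qquad \mathbf x=(x_1,\dots,x_n,x_n,\dots,x_n)\in\mathbb R^k.$$

Since $k^{1/\gamma}=n$, the triangle inequality gives $\|\mathbf x\|_\gamma\le nx_n+\sum_{j\le n}(x_j-x_n)=|Y|$.

A face of dimension $\mu$ has $n^\mu$ points and $w=k^\mu$. This gives the equality cases and, by monotonicity, the lower bound. ∎

## III. Byzantine-Resistant PIR Scheme

In this section $t=1$. The $l$ symbols of an answer are indexed by a set $Y\subseteq[n]^m$. We arrange that they satisfy a known linear relation whenever the query lies in $X(Y)$, so that one symbol need not be sent.

---

**Scheme $\Pi_Y$: $k$-server 1-private $b$-Byzantine-resistant PIR**

Let $q\ge k$ be a prime power, and let $\beta_1,\dots,\beta_k\in\mathbb F_q$ be distinct. Let $\mathbf c_1,\dots,\mathbf c_k\in\mathbb F_q^n$ be the columns of a systematic generator matrix of a $[k,n]$ RS code, so that $\mathbf c_h$ is the $h$th unit vector for $h\le n$. Let $\mathbf E_h$ be an $n\times(n-1)$ matrix of full rank with $\mathbf c_h^T\mathbf E_h=0$.

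Fix $Y\subseteq[n]^m$ with $|Y|=l$. Cut each file into pieces $f^{(i)}_y\in\mathbb F_q^{n-1}$, $y\in Y$. An *$i$-block* is a maximal set of points of $Y$ that agree outside coordinate $i$, ordered by that coordinate. It is *full* if it has $n$ points. For $i\in[m]$ and $h\in[k]$, define $\mathbf u_{i,h}\in\mathbb F_q^Y$ as follows.

- On a full $i$-block, let $\mathbf M$ be the $(n-1)\times n$ matrix whose columns are the pieces $f^{(i)}_y$ of the block. There $\mathbf u_{i,h}$ equals $\mathbf E_h\mathbf M\mathbf c_h$.
- At any other point $y$, let $g_y$ be the polynomial of degree less than $n$ whose nonconstant coefficients are $f^{(i)}_y$ and which vanishes at $\beta_{y_i}$. Put $\mathbf u_{i,h}(y)=g_y(\beta_h)$.

For $x\in X(Y)$, put $\mathbf v_x(y)=\prod_i\mathbf c_{x_i}(y_i)$. This function on $[n]^m$ is nonzero and vanishes outside $\operatorname{face}(x)\subseteq Y$. We regard it as a vector in $\mathbb F_q^Y$.

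- *Query generation algorithm:* Draw $x\in[k]^m$ uniformly. The query $Q_j$ is $x$ with coordinate $\iota$ shifted cyclically by $j$.

- *Answer generation algorithm:* On query $x$, compute $\mathbf A(x)=\sum_{i=1}^m\mathbf u_{i,x_i}$. If $x\notin X(Y)$, send all $l$ symbols. If $x\in X(Y)$, omit the first position at which $\mathbf v_x$ is nonzero.

- *File retrieval algorithm:* Restore the omitted symbols from the relation $\langle\mathbf v_x,\mathbf A(x)\rangle=0$. Let $\mathbf A_h$ be the restored answer to the query whose $\iota$th coordinate is $h$.
  - On each full $\iota$-block, decode $(\mathbf c_h^T\mathbf A_h)_h$ to an RS codeword $(\mathbf c_h^T\mathbf z)_h$. Apply a left inverse of $\mathbf E_h$ to $\mathbf A_h-\mathbf z$. Decode the results row by row to $(\mathbf M\mathbf c_h)_h$, and output $\mathbf M$.
  - At each other point $y$, decode $(\mathbf A_h(y))_h$ to the evaluations at $\beta_1,\dots,\beta_k$ of a polynomial of degree less than $n$. Output its nonconstant coefficients.

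---

**Theorem 1.** *Let $t=1$, and let $q\ge k$ be a prime power. For all $l,m\ge1$ there is a $b$-Byzantine-resistant scheme over $\mathbb F_q$ with file size $l(n-1)$ and download*

$$D=kl-k^{1-m}F_m(l).$$

*Proof.* First let $l\le n^m$, and use $\Pi_Y$ with $w(Y)=F_m(l)$. Each query is uniform on $[k]^m$ for every $\iota$, which gives privacy.

To justify the restoration step, we show that $\langle\mathbf v_x,\mathbf u_{i,x_i}\rangle=0$ for $x\in X(Y)$ and each $i$. On a full $i$-block, $\mathbf v_x$ is a multiple of $\mathbf c_{x_i}$, and $\mathbf c_{x_i}^T\mathbf E_{x_i}=0$. Now let $y$ lie in an $i$-block that is not full, with $\mathbf v_x(y)\ne0$. Then $y\in\operatorname{face}(x)\subseteq Y$. If $x_i>n$, this face would contain the whole line through $y$ in direction $i$, and the block would be full. Hence $x_i=y_i$, and $\mathbf u_{i,x_i}(y)=g_y(\beta_{y_i})=0$.

So honest answers are restored correctly. They have the form $\mathbf A_h=\mathbf z+\mathbf u_{\iota,h}$, where $\mathbf z=\sum_{i\ne\iota}\mathbf u_{i,x_i}$ does not depend on $h$. On a full block, $\mathbf c_h^T\mathbf A_h=\mathbf c_h^T\mathbf z$ and $\mathbf A_h-\mathbf z=\mathbf E_h\mathbf M\mathbf c_h$. At any other point, $\mathbf A_h(y)=\mathbf z(y)+g_y(\beta_h)$. Each decoding step therefore sees a codeword of a $[k,n]$ RS code with at most $b$ errors, and it succeeds.

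Each server omits one symbol with probability $w(Y)/k^m$, which gives the stated download. For $l>n^m$, run $\lfloor l/n^m\rfloor$ copies with $Y=[n]^m$ and one copy for the remainder, all with the same queries, and use (2). ∎

**Remark.** The scheme of [4] has a second mode, in which any $r$ servers suffice, provided that $r>2b+1$ and $r-2b-1$ divides $n-1$. Our queries support such a mode at the same rate $(r-2b-1)/r$. Write $f^{(i)}$ as the coefficients of a vector $\mathbf g^{(i)}$ of polynomials of degree less than $r-2b$ with zero constant terms. On query $x$, the server returns $\sum_i\mathbf g^{(i)}(\beta_{x_i})$. Any $r$ answers are evaluations of $\mathbf g^{(\iota)}$ plus a constant at distinct points, so $b$ errors can be corrected.

## IV. Lower Bounds on the Download

Consider any scheme satisfying Definition 1, over any alphabet, with $L=l(n-t)$. Let the files be independent and uniform. For fixed queries $Q$, a set $A\subseteq[k]$ and $0\le i\le m$, define

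$$\delta^i_A=|A|\,l-H(\mathbf a_A\mid f^{(i+1)},\dots,f^{(m)}),\qquad e_j=l-\lambda_j(Q_j).$$

The entropy is over the files only, so $\delta^i_A$ is a function of $Q_A$. The $e_j$ are integers, possibly negative, and $S=\sum_j\mathbb E\,e_j$.

**Lemma 3.**

1. *We have $\delta^0_A=|A|l$, $\ \delta^i_A\le\delta^{i-1}_A$ and $\delta^m_{\{j\}}\ge e_j$.*
2. *The map $A\mapsto\delta^i_A$ is supermodular and vanishes at $\emptyset$. In particular, $\delta^i_A\ge\sum_{j\in A}\delta^i_{\{j\}}$.*
3. *If $P_i(Q)>0$, then $\delta^i_I\le\delta^{i-1}_T$ whenever $T\subset I$, $|T|=t$ and $|I|=n$.*

*Proof.* The first two parts are basic properties of entropy.

For the third, we claim that $\mathbf a_I$ determines $f^{(i)}$. Otherwise two databases with different $i$th files give the same $\mathbf a_I$. Take $b$ of the other $2b$ answers from one database and $b$ from the other. The resulting word is within $b$ errors of both, which contradicts correctness. Hence

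$$H(\mathbf a_I\mid f^{(i+1)},\dots,f^{(m)})=L+H(\mathbf a_I\mid f^{(i)},\dots,f^{(m)})\ge L+H(\mathbf a_T\mid f^{(i)},\dots,f^{(m)}).$$

It remains to note that $nl-L=tl$. ∎

### A. Non-Colluding Servers

**Theorem 2.** *For $t=1$, every scheme with file size $l(n-1)$ has*

$$D\ge kl-k^{1-m}F_m(l).$$

*Hence the scheme of Theorem 1 is optimal.*

*Proof.* Define

$$\Phi_i=\sum_{j=1}^k\mathbb E\,F_{m-i}\big(\lfloor\delta^i_{\{j\}}\rfloor\big).$$

Each term involves a single query, so $\Phi_i$ is the same under every $P_\iota$. By Lemma 3, $\Phi_0=kF_m(l)$ and $\Phi_m\ge S$. It suffices to show that $\Phi_i\le\Phi_{i-1}/k$.

Evaluate both sides under $P_i$, and fix $Q$ in its support. Put $s=m-i+1$, $x_j=\lfloor\delta^i_{\{j\}}\rfloor$ and $y_j=\lfloor\delta^{i-1}_{\{j\}}\rfloor$. By Lemma 3 and integrality,

$$\sum_{h\in I}x_h\le y_j\qquad(j\in I,\ |I|=n).$$

Relabel the servers so that $x_1\ge\dots\ge x_k$, and let $\sigma=x_1+\dots+x_{n-1}$. Then $y_j\ge\sigma+x_j$ for $j\ge n$. For $j<n$ we have $y_j\ge\sigma+x_n$, which is the largest of those $2b+1$ bounds. Since $F_s$ is increasing,

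$$\frac1k\sum_{j=1}^kF_s(y_j)\ge\frac1{2b+1}\sum_{j=n}^kF_s(\sigma+x_j).$$

For $j\ge n$, Lemma 2(a) gives

$$F_s(\sigma+x_j)\ge\sum_{h<n}F_{s-1}(x_h)+(2b+1)F_{s-1}(x_j).$$

Therefore $\frac1k\sum_jF_s(y_j)\ge\sum_jF_{s-1}(x_j)$. Taking expectations completes the proof. ∎

### B. Colluding Servers

Let $t\ge2$, $d=n-t$ and $\tau=t/n$, so that $\tau^\gamma=t/k$. The answers of $t$ servers can be dependent, so we need an inequality for supermodular functions in place of Lemma 2. Below, $T$ ranges over the $t$-subsets of $[k]$.

**Lemma 4.** *Let $\psi$ be convex, nondecreasing and continuously differentiable on $[0,\infty)$, with $\psi'(u/\tau)\le(k/n)\psi'(u)$. Put $\varphi(u)=\psi(u/\tau)$. Let $g$ be supermodular on the subsets of $[k]$, with $g(\emptyset)=0$ and all $g(\{j\})\ge0$. Put $M(T)=\max\{g(I):I\supset T,\ |I|=n\}$. Then*

$$\sum_T\varphi(g(T))\le\sum_T\psi(M(T)).$$

*Proof.* All marginals of $g$ are nonnegative. For $0\le\xi\le v$, define

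$$G(v,\xi)=\begin{cases}\psi(v+d\xi),&\xi\le v/t,\\[2pt] t\varphi(v)-(t-1)\,\psi\!\left(v+d\,\dfrac{v-\xi}{t-1}\right),&\xi\ge v/t.\end{cases}$$

Both expressions equal $\varphi(v)$ at $\xi=v/t$, and $G$ is nondecreasing in $\xi$. We prove that

$$t\sum_T\varphi(g(T))\le\sum_T\sum_{j\in T}G\big(g(T),\,g(T)-g(T\setminus\{j\})\big)\le t\sum_T\psi(M(T)).\tag{4}$$

*Left inequality.* Fix $T$, and put $v=g(T)$ and $\xi_j=v-g(T\setminus\{j\})$. Supermodularity gives $\sum_j\xi_j\ge v$. We must show that $\sum_jG(v,\xi_j)\ge t\varphi(v)$. After decreasing some $\xi_j$, we may assume $\sum_j\xi_j=v$.

The function $\Delta(\epsilon)=\varphi(v)-\psi(v/\tau-d\epsilon)$ is concave on $[0,v/t]$, with $\Delta(0)=0$. We have

$$G(v,\tfrac vt-\epsilon)=\varphi(v)-\Delta(\epsilon),\qquad G(v,\tfrac vt+\epsilon)=\varphi(v)+(t-1)\Delta\big(\tfrac{\epsilon}{t-1}\big).$$

The deviations of the $\xi_j$ below and above $v/t$ have the same total $\rho$. At most $t-1$ of the $\xi_j$ lie below $v/t$. By Jensen's inequality, their terms lose at most $(t-1)\Delta(\rho/(t-1))$ in total. Since $\Delta$ is subadditive, the other terms gain at least this much.

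*Right inequality.* Group the terms of (4) by $V=T\setminus\{j\}$. Fix $V$, put $u=g(V)$ and $\kappa=k-t+1$, and label the servers outside $V$ so that their marginals are $\xi_1\ge\dots\ge\xi_\kappa$. The function $\Gamma(\xi)=G(u+\xi,\xi)$ is continuous and piecewise continuously differentiable. We claim that

$$\Gamma(\xi)\le\psi(u+(d+1)\xi),\qquad\Gamma'(\xi)\le\kappa\,\psi'(u+\xi).\tag{5}$$

Write $v=u+\xi$. On the first branch of $G$, the first claim is an equality, and

$$\Gamma'(\xi)\le(d+1)\psi'(v/\tau)\le(d+1)\tfrac kn\psi'(v)\le\kappa\psi'(v).$$

On the second branch, the first claim follows from convexity of $\psi$, because

$$\frac v\tau=\frac1t(v+d\xi)+\frac{t-1}t\Big(v+\frac{du}{t-1}\Big).$$

There we also have

$$\Gamma'(\xi)=n\psi'(v/\tau)-(t-1)\psi'\big(v+\tfrac{du}{t-1}\big)\le\kappa\psi'(v).$$

This proves (5).

Put $\sigma=u+\xi_1+\dots+\xi_d$. For each $j>d$,

$$\sum_{h\le d}\Gamma(\xi_h)+(\kappa-d)\Gamma(\xi_j)\le\kappa\,\psi(\sigma+\xi_j).\tag{6}$$

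Indeed, if $\xi_1,\dots,\xi_d$ are all replaced by $\xi_j$, then (6) is the first claim of (5). Raise them one at a time to their true values. By the second claim and convexity, the right side grows at least as fast as the left.

Supermodularity gives $M(V\cup\{j\})\ge\sigma+\xi_j$ for $j>d$, and $M(V\cup\{h\})\ge\sigma+\xi_{d+1}$ for $h\le d$. Averaging (6) over $j>d$, we obtain

$$\sum_{j=1}^\kappa\Gamma(\xi_j)\le\frac{\kappa}{\kappa-d}\sum_{j>d}\psi(\sigma+\xi_j)\le\sum_{j=1}^\kappa\psi(M(V\cup\{j\})).$$

Summing over $V$ completes the proof of (4). ∎

**Theorem 3.** *For $t\ge2$ there is a constant $K=K(k,b,t)$ such that, for all $l,m\ge1$, every scheme with file size $l(n-t)$ has*

$$D\ge kl-K\,l^\gamma(t/k)^m.$$

*Proof.* We may assume $S>0$. Put $c=\sum_j|e_j|$ and $\nu=\mathbb E\,c\ge S$, and write $e(A)=\sum_{j\in A}e_j$. Expectations are over the queries and a uniformly random $T$. By privacy, neither $\nu$ nor the expectation of a function of $(T,Q_T)$ depends on $\iota$.

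Let $B=\binom{n-1}{t-1}$. For $0\le i\le m-1$, let $\hat\delta^i_T$ be $\delta^i_T$ rounded down to a multiple of $\epsilon_i=B^{i+1-m}$, and put $\mu_i=\mathbb E\,\hat\delta^i_T$.

*Step 1: $\nu\le K_1\mu_{m-1}$ for a constant $K_1=K_1(k,b,t)$.* Work under $P_m$, and let $R$ be a uniformly random $d$-set disjoint from $T$. By Lemma 3, the integers $e(T)$ and $e(T\cup R)$ are both at most $\delta^{m-1}_T$. Hence

$$e(T)+e(R)_+\le\hat\delta^{m-1}_T.$$

Since $S>0$, both $e(T)$ and $e(R)$ have positive mean. So $\mathbb E|e(R)|\le2\,\mathbb E\,e(R)_+\le2\mu_{m-1}$. As $1\le d<k$, the average of $|e(R)|$ over all $d$-sets is a norm on $\mathbb R^k$. The claim follows from the equivalence of norms.

*Step 2: $\mu_i\le\tau\mu_{i-1}$ for $1\le i\le m-1$.* Work under $P_i$, and let $|I|=n$. Han's inequality [14] states that $B\,H(\mathbf a_I)\le\sum_{T'\subset I,\,|T'|=t}H(\mathbf a_{T'})$, and it also holds conditionally. With Lemma 3 it gives, for every $T\subset I$,

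$$\frac1B\sum_{T'\subset I}\hat\delta^i_{T'}\le\delta^i_I\le\delta^{i-1}_T.$$

The left side is a multiple of $\epsilon_{i-1}$, so it is at most $\hat\delta^{i-1}_T$. Average over $I$, $T$ and $Q$, and use $\binom nt/B=1/\tau$.

*Step 3: a bound on $\mu_p$ for $0\le p\le m-1$.* Let $\chi(u)$ equal $0$ for $u\le0$, $u^\gamma$ for $0\le u\le1$, and $1+\gamma(u-1)$ for $u\ge1$. For $0\le i\le p$, put

$$\varphi_i(u)=\epsilon_p\,\chi(\tau^{p-i}u/\epsilon_p).$$

Then $\varphi_i(u)=\varphi_{i-1}(u/\tau)$, and $\varphi_i$ has Lipschitz constant $\gamma\tau^{p-i}$. For $u\ge0$ we have $\chi'(u)=\gamma\min(u,1)^{\gamma-1}$, and $\tau^{1-\gamma}=k/n$. So $\psi=\varphi_{i-1}$ satisfies the hypotheses of Lemma 4.

Under $P_i$, apply that lemma to $g(A)=\delta^i_A+c|A|$. By Lemma 3, $g$ is supermodular, $g(\{j\})\ge e_j+c\ge0$, and $M(T)\le\delta^{i-1}_T+cn$. Therefore

$$\mathbb E\,\varphi_i(\delta^i_T)\le\mathbb E\,\varphi_{i-1}(\delta^{i-1}_T)+\gamma\tau^{p-i+1}n\nu.$$

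Sum over $1\le i\le p$. Since $\chi(u)\ge\lfloor u\rfloor$, we have $\hat\delta^p_T\le\varphi_p(\delta^p_T)$. With $K_2=\gamma n\tau/(1-\tau)$, this gives

$$\mu_p\le\varphi_0(tl)+K_2\nu.$$

*Step 4: conclusion.* Choose an integer $J\ge0$ with $K_1K_2\tau^J\le\frac12$. It depends only on $k,b,t$. If $m\le J$, the theorem follows from $S\le kl$ by taking $K$ large. Otherwise let $p=m-1-J$. Steps 1–3 give

$$\nu\le K_1\tau^J\mu_p\le K_1\varphi_0(tl)+\nu/2.$$

As $\chi(u)\le u^\gamma$ for $u\ge0$, we obtain

$$S\le\nu\le2K_1\varphi_0(tl)\le2K_1B^{J(\gamma-1)}(tl)^\gamma(t/k)^{m-1-J}.\qquad∎$$

We say that a scheme *closes a fraction $\eta$ of the gap* if $D/L\le(1-\eta)/C+\eta/C_m$.

**Corollary 4.** *Let $0<\eta\le1$, and let $L$ be arbitrary. A scheme that closes a fraction $\eta$ of the gap has*

$$L\ge\eta^{1/(\gamma-1)}\,n^m\quad\text{if }t=1,\qquad L\ge(\eta k/K)^{1/(\gamma-1)}(n/t)^m\quad\text{if }t\ge2.$$

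*Proof.* Run $n-t$ copies of the scheme with the same queries. The result has $l=L$ and saving $S\ge\eta kL(t/n)^m$. For $t\ge2$, compare this with Theorem 3 and use $t/k=(t/n)^\gamma$. For $t=1$, we may assume $L\le n^m$. Theorem 2 and Lemma 2(b) then give $S\le k^{1-m}L^\gamma$, and we conclude in the same way. ∎

## V. Comparison

Table 1 lists the parameters for $t=1$. The scheme $\Pi_Y$ needs the same base field as [4] and has a strictly smaller expected download for all $l$ and $m$. Its queries take $m\log_2k$ bits per server. At $l=n^m$ it attains $C_m$.

*Table 1. Schemes for $t=1$. Sizes are in symbols.*

| Scheme | File size | Expected download |
|---|---|---|
| [3], [11] | $n^m$ | $k(n^m-1)/(n-1)$ |
| [4], run $l$ times | $l(n-1)$ | $kl$ |
| Theorem 1 (optimal) | $l(n-1)$ | $kl-k^{1-m}F_m(l)$ |
| Theorem 1, $l=n^\mu$, $0\le\mu\le m$ | $n^\mu(n-1)$ | $kn^\mu-k^{\mu+1-m}$ |

The last row shows the trade-off most simply. Each time the file size is multiplied by $k-2b$, the optimal saving is multiplied by $k$, until the capacity is reached. Table 2 gives a small example.

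*Table 2. Expected download for $k=5$, $b=1$, $t=1$, $m=2$ and files of $2l$ symbols.*

| $l$ | 1 | 3 | 5 | 8 | 9 |
|---|---|---|---|---|---|
| $F_2(l)$ | 1 | 5 | 9 | 16 | 25 |
| Scheme of [4] | 5 | 15 | 25 | 40 | 45 |
| Optimum | 4.8 | 14 | 23.2 | 36.8 | 40 |
| Capacity bound [3] | 4.44 | 13.33 | 22.22 | 35.56 | 40 |

When $t$ divides $n$, the scheme of [11] attains $C_m$ with $t(n/t)^m$ symbols. By Corollary 4, this size can be reduced by at most a factor independent of $m$, even if only a fixed fraction of the gap is to be closed.

## VI. Conclusion

For non-colluding servers, fields of size $q\ge k$ and file sizes divisible by $k-2b-1$, we determined the optimal expected download of Byzantine-resistant PIR for every number of files. The scheme of [4] can always be improved in this case, and the best possible improvement is given by a face-isoperimetric problem. For colluding servers we proved a power-law upper bound on the improvement, without a matching construction for short files. The exact trade-off for $t\ge2$, and the optimum over alphabets smaller than $k$, are not settled here.
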